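\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}

\begin{document}

\title{The Lowest Discount Rate Caps Long-Run Consumption\\ When Risk Aversion Exceeds One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
An investor with power utility has a randomly switching discount rate, and at each date she discounts the whole future at the current rate. We study her subgame perfect strategy among those proportional to wealth. The discount rate and the market coefficients are bounded and independent of the Brownian motion, and Merton's problem is well posed at every rate. For relative risk aversion $R>1$ and any stationary ergodic environment, we prove that the average consumption rate over a long horizon is asymptotically at most $R/(R-1)$ times the Merton rate of the \emph{lowest} discount rate, however rarely that rate occurs. With constant market coefficients the cap is sharp. In a two-regime model, a vanishingly rare patient regime makes the impatient regime consume the smaller of its Merton rate and the cap. If the patient regime does not discount, this is the sustainable rule of Campbell and Martin, although no constraint is imposed. For constant markets we also find every average consumption rate that a small ergodic perturbation of a constant discount rate can produce, and every finite Markov chain for which a higher discount rate always means higher consumption.

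\section{Introduction}

In the consumption and investment problem of \cite{Mer69} and \cite{Mer71}, a more impatient investor consumes a larger share of her wealth. When the discount rate is not constant, plans made today are abandoned tomorrow, and optimal strategies are replaced by subgame perfect ones. This was carried out for deterministic discount functions in \cite{EkePir} and \cite{EkeMboPir}, and with stochastic volatility in \cite{MboPir}.

Pirvu and Zhang \cite{PZ11}, \cite{PZ14} let the discount rate follow a Markov chain. Their investor can also be read as a succession of governments that disagree about discounting, in the tradition of \cite{PerSve}. They asked how consumption depends on the discount rates. Numerical evidence led them to expect that, for power utility and a common market, the more impatient regime consumes more. Equilibrium equations for general switching systems on a finite horizon were later studied in \cite{MeiYong}. The infinite horizon theory of \cite{WeiYong} assumes that the decision maker eventually becomes time consistent. We are not aware of a result that describes consumption over long horizons when the regimes never stop disagreeing.

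Long horizons are the subject of a separate literature on social discounting. If discount factors are averaged over scenarios or over people, the lowest rate dominates in the far future, see \cite{Wei} and \cite{GolZec}. In \cite{Mil}, planners come to agree on the long-run rate because each gives weight to the views she may hold later. Campbell and Martin \cite{CamMar} keep an impatient planner, and impose the constraint that expected welfare must not decline. In all these works the concern for the far future is written into the objective or into a constraint.

This paper shows that the same concern arises from strategic behavior alone. No self gives any weight to the discount rate of another. Let $R$ be the relative risk aversion and $\theta$ the certainty equivalent return on wealth. Our main result, Theorem \ref{cap}, is a pathwise bound on cumulative consumption for $R>1$. It holds for any bounded discount rate process, Markov or not. In a stationary ergodic environment it gives
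\begin{equation}\label{intro}
\limsup_{T\to\infty}\ \frac1T\,\E\int_0^T\frac{\text{consumption}}{\text{wealth}}\,dt\ \le\ \kappa\triangleq\E\theta+\frac{\rho_{\min}}{R-1}.
\end{equation}
Here $\rho_{\min}$ is the essential infimum of the discount rate. Nothing else about the law of the discount rate enters the bound.

For constant market coefficients we prove three further results.
\begin{itemize}
\item The cap is attained. Let $R>1$, and let an impatient regime be interrupted at rate $\epsilon$ by a patient one. Over long horizons and as $\epsilon\to0$, the impatient regime consumes the smaller of its Merton rate and $\kappa$. When the cap binds, it takes effect at a horizon of order $\log(1/\epsilon)$, whose constant we compute (Theorem \ref{rare}).
\item Consider ergodic discount rates with values in a fixed band, reaching down to its lower end, and close in mean to a constant. If $R<1$, or if no Merton rate in the band exceeds $\kappa$, long-run consumption is close to the Merton rate of that constant. Otherwise the possible limits fill the whole interval from zero to the smaller of this Merton rate and $\kappa$ (Theorem \ref{robust}). This is a robustness question in the spirit of \cite{KajMor} and \cite{WeiYil}.
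\item The ordering expected in \cite{PZ11} holds for two regimes. For a general finite chain, it holds for all assignments of discount rates exactly when each new regime is drawn independently of the old one (Theorem \ref{order}).
\end{itemize}

The mechanism is the following. Consumption above $\kappa$ makes the far future so poor that the patient self saves almost everything whenever she is in charge. For $R>1$ these spells of very low consumption are costly to the impatient selves too. They save in order to soften them, until consumption falls to $\kappa$. The effect therefore relies on utility being unbounded below. For a stationary infinite horizon equilibrium, a bound of this kind is just the condition that utility be finite, and it appears in that role for mixtures of exponential discount functions in \cite{EkePir}. On a finite horizon every utility is finite and there is no such condition. The bound has to be derived from backward induction, without knowing that the equilibria converge as $T\to\infty$.

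Section 2 sets up the model. Section 3 constructs the equilibrium and states the cap. Section 4 treats a rare patient regime, and Section 5 treats robustness and ordering. All proofs are in the appendix.

\section{The Model}

\subsection{The Financial Market}
Let $\{\mathcal G_t\}$ be a filtration satisfying the usual conditions. We call it the \emph{environment} and write $\E_t=\E[\,\cdot\,|\mathcal G_t]$. Let $W$ be a Brownian motion independent of the environment, and let $\{\mathcal F_t\}$ be the augmented filtration generated by both. The bank account and the stock follow
$$dB_t=r_tB_t\,dt,\qquad dS_t=S_t[(r_t+\mu_t)\,dt+\sigma_t\,dW_t],$$
where $r,\mu,\sigma,1/\sigma$ are bounded, c\`adl\`ag and adapted to the environment. The market is called \emph{constant} if $r,\mu,\sigma$ are constants.

\subsection{Investment-consumption strategies and wealth processes}
Fix a horizon $T<\infty$. An \emph{admissible strategy} is a pair $(\pi,C)$ of c\`adl\`ag $\{\mathcal F_t\}$-adapted processes on $[0,T)$ such that $C>0$ and $\pi,C,1/C$ are bounded. Here $\pi$ is the fraction of wealth held in the stock, and $C$ is the \emph{consumption rate}, that is, consumption divided by wealth. Wealth solves
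$$dX_t=X_t[(r_t+\mu_t\pi_t-C_t)\,dt+\sigma_t\pi_t\,dW_t],\qquad X_0>0.$$
The utility function is $U(x)=x^\gamma/\gamma$ with $\gamma<1$, $\gamma\ne0$. Throughout,
$$R\triangleq1-\gamma,\qquad a\triangleq R-1,\qquad q\triangleq\frac aR=1-\frac1R,\qquad \theta_t\triangleq r_t+\frac{\mu_t^2}{2R\sigma_t^2}.$$
Note that $q\in(0,1)$ when $R>1$.

\subsection{The discount rate}
The discount rate $\rho_t$ is c\`adl\`ag, adapted to the environment, and takes values in a bounded interval $[\rho_L,\rho_H]$. For a number $\varrho$ in this interval put $\beta_t(\varrho)\triangleq\varrho+a\theta_t$. The following assumption is always in force. It makes Merton's infinite horizon problem well posed at every rate.

\begin{assumption}
There are constants with $0<\underline\beta\le\beta_t(\varrho)\le\bar\beta$ for all $t$ and all $\varrho\in[\rho_L,\rho_H]$.
\end{assumption}

In a constant market, the \emph{Merton rate} $m(\varrho)\triangleq\beta(\varrho)/R$ is the optimal infinite horizon consumption rate for the constant discount rate $\varrho$.

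We speak of a \emph{chain model} when the environment is generated by a finite Markov chain $J$ with generator $\Lambda=[\lambda_{jk}]$, and $r,\mu,\sigma,\rho$ are functions of $J_t$. This is the model of \cite{PZ11} with time-homogeneous coefficients.

\subsection{The Risk Criterion}
The self of date $t$ applies her current rate to the entire future. Her criterion is
$$\Theta_t(\pi,C)\triangleq\E\Big[\int_t^Te^{-\rho_t(s-t)}U(C_sX_s)\,ds+e^{-\rho_t(T-t)}U(X_T)\,\Big|\,\mathcal F_t\Big].$$

\section{The Main Result}

\subsection{The subgame perfect trading strategies}
We use the notion of \cite{EkePir}, for strategies whose proportions do not depend on wealth.

\begin{definition}
An admissible strategy $(\pi,C)$ adapted to the environment is \emph{subgame perfect} if the following holds for every $t<T$ and every admissible $(\pi',C')$. Let $(\pi^h,C^h)$ equal $(\pi',C')$ on $[t,t+h)$ and $(\pi,C)$ elsewhere. Then
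$$h^{-1}\big(\Theta_t(\pi^h,C^h)-\Theta_t(\pi,C)\big)^+\to0\quad\text{in probability as }h\downarrow0.$$
\end{definition}

\subsection{The value function}
Given an admissible consumption rate $C$ adapted to the environment, define
\begin{equation}\label{G}
G_t(\varrho)\triangleq\E_t\Big[\int_t^TD_{t,s}(\varrho)\,C_s^{-a}\,ds+D_{t,T}(\varrho)\Big],\qquad D_{t,s}(\varrho)\triangleq\exp\int_t^s\big(aC_y-\beta_y(\varrho)\big)\,dy.
\end{equation}
Under the Merton portfolio, $U(X_t)G_t(\varrho)$ is the value of the plan to someone who discounts at rate $\varrho$. The function $G_t$ is decreasing in $\varrho$. For a martingale $\mathcal M$ depending on $\varrho$,
\begin{equation}\label{bsde}
-dG_t(\varrho)=\big[(aC_t-\beta_t(\varrho))G_t(\varrho)+C_t^{-a}\big]dt-d\mathcal M_t,\qquad G_T(\varrho)=1.
\end{equation}

Below, $K$ and $k$ are positive constants that may change from line to line and do not depend on $T$. We write $\omega(\tau)$ for any function of the form $Ke^{-k\tau}$.

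\begin{lemma}\label{exist}
There is a unique subgame perfect strategy. Its portfolio is $\pi=\mu/(R\sigma^2)$, and its consumption rate is the unique admissible solution of
\begin{equation}\label{foc}
C_t^{-R}=G_t(\rho_t).
\end{equation}
It has the following properties.
\begin{itemize}
\item[(i)] If $R>1$, then $G\ge\bar C^{-R}$ and $C\le\bar C$, where $\bar C\triangleq\max(1,\bar\beta/R)$. In a constant market, $C_t\le m(\rho_t)+\omega(T-t)$.
\item[(ii)] If $R<1$, then $G$ and $C$ take values in $[k,K]$. In a constant market, $C_t\ge m(\rho_t)-\omega(T-t)$.
\end{itemize}
The constants depend only on $R,\underline\beta,\bar\beta$.
\end{lemma}

The proof is in Appendix A. The comparison with $m(\rho_t)$ is a continuous time version of the comparison between sophisticated and naive savers in \cite{GLZ}.

In a chain model, $G_t(\varrho)$ and $C_t$ are functions $G_j(\varrho)$ and $C_j$ of the regime $j=J_t$ and of the time to go $\tau=T-t$. With a dot for $d/d\tau$, they solve
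\begin{equation}\label{ode}
\dot G_j(\varrho)=(aC_j-\varrho-a\theta_j)G_j(\varrho)+C_j^{-a}+\sum_l\lambda_{jl}G_l(\varrho),\qquad C_j^{-R}=G_j(\rho_j),
\end{equation}
with $G_j(\varrho)=1$ at $\tau=0$.

\begin{remark}\label{tc}
The ODE system in \cite{PZ11} has $G_l(\rho_l)$ in the coupling term, where \eqref{ode} with $\varrho=\rho_j$ has $G_l(\rho_j)$. That system describes the time consistent investor with discount factor $\exp(-\int\rho)$. Its solution is bounded independently of $\Lambda$, so a rarely entered regime has little effect on the others. The cross valuations $G_l(\rho_j)$ required by the criterion $\Theta$ were introduced in \cite{PZ14}. They are the source of everything that follows.
\end{remark}

\subsection{The cap on consumption}
Fix $\varrho\in[\rho_L,\rho_H]$, and call a time $t$ \emph{patient} if $\rho_t\le\varrho$. Fix $\eta\in(0,1]$. Let $\ell_T$ be the smallest $\ell\in[1,T]$ such that every interval of length $\ell$ in $[0,T]$ contains patient times of total measure at least $\eta$. Put $\ell_T=T$ if there is no such $\ell$.

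\begin{theorem}\label{cap}
Let $R>1$. There is a constant $K$, depending only on $R$ and $\bar\beta$, with the following property. For every $T\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the subgame perfect consumption rate satisfies
$$\int_s^tC_y\,dy\ \le\ \int_s^t\Big(\theta_y+\frac{\varrho}{R-1}\Big)dy+K\Big(\ell_T+\log\frac{T}{\eta\delta}\Big)\qquad\text{for all }0\le s\le t\le T.$$
\end{theorem}

Thus the patient self need only return at intervals of length $o(T)$. She may be in charge for a time as short as $e^{-o(T)}$ on each visit.

\begin{corollary}\label{ergodic}
Let $R>1$, let $(\rho,\theta)$ be stationary and ergodic, and let $\rho_{\min}=\operatorname{ess\,inf}\rho_0$. Write $C^T$ for the subgame perfect consumption rate with horizon $T$. Then
$$\Big(\frac1T\int_0^TC^T_t\,dt-\E\theta_0-\frac{\rho_{\min}}{R-1}\Big)^+\longrightarrow0$$
in $L^1$ as $T\to\infty$, and almost surely along integer horizons.
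\end{corollary}

Both statements are proved in Appendix B. The cap equals $R/(R-1)$ times the average Merton rate $\E\beta_0(\rho_{\min})/R$. Lemma \ref{exist}(ii) shows that there is no such cap for $R<1$.

For an irreducible chain, expected utility is controlled as well. Write $P(s)=e^{s\Lambda}$.

\begin{theorem}\label{chain}
Let $R>1$. Consider an irreducible chain model with a regime $L$ whose discount rate is $\rho_L$, and put
$$\delta_1=\min_jP_{Lj}(1),\qquad\delta_2=\min_j\int_0^1P_{jL}(s)\,ds.$$
Then $G_j(\varrho)\le K\delta_1^{-1}\delta_2^{-1/q}$ for all $j,\varrho,\tau$, where $K$ depends only on $R,\underline\beta,\bar\beta$. In particular,
$$\sup_{T}\ \E\int_0^Te^{-\rho_Ls}\,|U(C^T_sX_s)|\,ds<\infty .$$
\end{theorem}

The proof is in Appendix C.

\section{A Rare Patient Regime}

In this section the market is constant and $R>1$. There are two regimes $H$ and $L$, with discount rates $\rho_H>\rho_L$. The chain jumps from $L$ to $H$ at a fixed rate $\lambda>0$, and from $H$ to $L$ at rate $\epsilon$. Put
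$$m_H\triangleq m(\rho_H),\qquad \kappa\triangleq\theta+\frac{\rho_L}{R-1}.$$
For $\epsilon=0$, the consumption rate $C_H(\tau)$ tends to $m_H$ as $\tau\to\infty$.

\begin{theorem}\label{rare}
We have
$$\lim_{\epsilon\downarrow0}\ \limsup_{\tau\to\infty}\ \big|C_H(\tau)-\min(m_H,\kappa)\big|=0.$$
Suppose that $m_H>\kappa$, and let
$$\tau_\epsilon\triangleq\frac{R\,\log(1/\epsilon)}{(R-1)^2(m_H-\kappa)}.$$
Then, as $\epsilon\downarrow0$:
\begin{itemize}
\item[(i)] $C_H(s\tau_\epsilon)\to m_H$ for each $s\in(0,1)$;
\item[(ii)] for each $s>1$, uniformly in $\tau\ge s\tau_\epsilon$, $C_H(\tau)\to\kappa$ and $\epsilon^{-1/(R-1)}C_L(\tau)$ tends to a positive constant.
\end{itemize}
\end{theorem}

The proof occupies Appendices D and E. We do not claim that $C_H(\tau)$ converges for fixed $\epsilon$.

\begin{remark}
If $\rho_L=0$, then $\kappa=r+\mu^2/(2R\sigma^2)$. This is the largest sustainable consumption rate in \cite{CamMar}, and $\min(m_H,\kappa)$ is the choice of a planner with discount rate $\rho_H$ who must obey their constraint. Theorem \ref{rare} obtains this rule without the constraint. An arbitrarily small chance that a planner who does not discount will briefly hold office is enough.
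\end{remark}

\begin{remark}
Take the market and discount rates from the numerical section of \cite{PZ11}: $r=0.05$, $\mu=0.15$, $\sigma=0.25$, $\rho_H=0.9$, $\rho_L=0.3$, with $\gamma=-1$. Then $\theta=0.14$, $m_H=0.52$ and $\kappa=0.44$. So the cap binds in the limit of a rare patient regime, and $\tau_\epsilon=25\log(1/\epsilon)$. The effect is one of long horizons, and is most relevant to endowments and governments.
\end{remark}

\section{Consumption versus Discount Rate}

In this section the market is constant and $\rho_L<\rho_H$. When $R>1$, we keep the notation $\kappa=\theta+\rho_L/(R-1)$. We first ask what an investor consumes if her discount rate is almost constant.

\begin{definition}
Let $\hat\rho\in[\rho_L,\rho_H]$. A number $y$ is a \emph{limit rate at $\hat\rho$} if there are stationary ergodic discount rates $\rho^1,\rho^2,\dots$ and numbers $y_i\to y$ such that:
\begin{itemize}
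\item each $\rho^i$ takes values in $[\rho_L,\rho_H]$ and has essential infimum $\rho_L$;
\item $\E|\rho_0^i-\hat\rho|\to0$;
\item $y_i$ is a limit point, as $T\to\infty$, of $T^{-1}\E\int_0^TC^T_t\,dt$ under the discount rate $\rho^i$.
\end{itemize}
\end{definition}

\begin{theorem}\label{robust}
\begin{itemize}
\item[(i)] If $R<1$, or if $R>1$ and $m(\rho_H)\le\kappa$, the only limit rate at $\hat\rho$ is $m(\hat\rho)$.
\item[(ii)] If $R>1$ and $m(\rho_H)>\kappa$, the set of limit rates at $\hat\rho$ is $[0,\min(m(\hat\rho),\kappa)]$. Every point of this interval is obtained with three-state Markov chains.
\end{itemize}
\end{theorem}

The proof is in Appendix F. For a constant discount rate, consumption increases with the rate \cite[Lemma 5.1]{PZ11}. Part (ii) with $\hat\rho=\rho_L$ shows how badly this can fail for a stochastic one. Raising the discount rate by an arbitrarily small amount in mean can lower long-run average consumption from $m(\rho_L)$ to almost zero.

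Finally we compare the regimes of one chain with each other.

\begin{theorem}\label{order}
Let $R\neq1$. For a finite generator $\Lambda$, the following are equivalent.
\begin{itemize}
\item[(i)] For every assignment of discount rates in $[\rho_L,\rho_H]$ to the regimes, $\rho_i>\rho_j$ implies $C_i(\tau)>C_j(\tau)$ for all $\tau>0$.
\item[(ii)] For every regime $l$, the rate $\lambda_{jl}$ is the same for all $j\ne l$.
\end{itemize}
In particular, (i) holds for every two-state chain.
\end{theorem}

The proof is in Appendix G. A constant market cannot be dispensed with: \cite{PZ14} gives a numerical example in which a switching interest rate reverses the order.

\section{Appendix}

\subsection*{A\quad Proof of Lemma \ref{exist}}

Expand $e^{-\varrho s}$ in powers of $\varrho$ in \eqref{G}, and take c\`adl\`ag versions of the resulting bounded martingales. The series converges uniformly. This gives a version of $G$ that is c\`adl\`ag in $t$, and continuous in $\varrho$ uniformly in $t$. We may therefore substitute $\varrho=\rho_t$ in identities and inequalities proved for fixed $\varrho$.

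\medskip\noindent\emph{Step 1: first order conditions.}
Let $(\pi,C)$ be admissible and adapted to the environment. Put $\theta_t(p)=r_t+\mu_tp-R\sigma_t^2p^2/2$. In this step only, define $G$ with $\theta_t(\pi_t)$ in place of $\theta_t$. Conditioning on the environment gives $\Theta_t(\pi,C)=U(X_t)G_t(\rho_t)$. Similarly, the value after $t+h$ of a deviating strategy, discounted at rate $\rho_t$ to time $t+h$, is $U(X^h_{t+h})G_{t+h}(\rho_t)$, where $X^h$ is its wealth. By independence, $[\mathcal M,W]=0$. It\^o's formula and \eqref{bsde} then give
$$\Theta_t(\pi^h,C^h)-\Theta_t(\pi,C)=\E\Big[\int_t^{t+h}e^{-\rho_t(s-t)}(X^h_s)^\gamma\big\{\mathcal H_s(\pi'_s,C'_s)-\mathcal H_s(\pi_s,C_s)\big\}ds\,\Big|\,\mathcal F_t\Big],$$
where $\mathcal H_s(p,c)=U(c)+(\theta_s(p)-c)G_s(\rho_t)$. By right continuity and boundedness, this expression divided by $h$ converges in $L^1$ to $X_t^\gamma\{\mathcal H_t(\pi'_t,C'_t)-\mathcal H_t(\pi_t,C_t)\}$. Constant deviations are allowed. Hence $(\pi,C)$ is subgame perfect if and only if $(\pi_t,C_t)$ maximizes $\mathcal H_t$ almost surely for each $t$. This means $\pi=\mu/(R\sigma^2)$, so that $\theta_t(\pi_t)=\theta_t$, together with \eqref{foc}.

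\medskip\noindent\emph{Step 2: comparison with Merton's problem.}
For $b>0$ let
$$f_b(\tau)=\frac Rb+\Big(1-\frac Rb\Big)e^{-b\tau/R},\qquad F=f_b^R.$$
Then $\dot F=-bF+RF^q$ and $F(0)=1$. For any admissible $C$, the process $G_t(\varrho)-F(T-t)$ solves a linear backward equation with terminal value zero and source
$$(b-\beta_t(\varrho))F+\big(aC_tF+C_t^{-a}-RF^q\big).$$
The last bracket vanishes at $C_t=F^{-1/R}$. It is nonnegative if $R>1$ and nonpositive if $R<1$. Hence $G_t(\varrho)\ge F(T-t)$ if $R>1$ and $\beta(\varrho)\le b$ at all times. Likewise $G_t(\varrho)\le F(T-t)$ if $R<1$ and $\beta(\varrho)\ge b$ at all times.

Taking $b=\bar\beta$ gives $G\ge\bar C^{-R}$ for $R>1$. Taking $b=\underline\beta$ gives $G\le\underline C^{-R}$ for $R<1$, where $\underline C=\min(1,\underline\beta/R)$. In a constant market we may take $b=\beta(\varrho)$. With \eqref{foc}, this yields the two comparisons with $m(\rho_t)$.

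\medskip\noindent\emph{Step 3: the fixed point.}
Let $\chi_N$ be the projection onto $[1/N,N]$. Consider the map $C\mapsto\chi_N(G_t(\rho_t)^{-1/R})$ on c\`adl\`ag adapted processes with values in $[1/N,N]$. For two such processes,
$$|G_t(\varrho)-G'_t(\varrho)|\le K_{N,T}\,\E_t\int_t^T|C_s-C'_s|\,ds .$$
So the map is a contraction for the norm $\|\sup_te^{-b(T-t)}|C_t|\,\|_\infty$ when $b$ is large. Let $C$ be its fixed point, with $N$ large.

Suppose $R>1$, and put $v=G(\rho_L)$. By Step 2 the upper truncation is inactive. Hence $C\le\bar C$ and $C^{-R}\le G(\rho)\le v$. The drift in \eqref{bsde} for $v$ is then at most $R\bar Cv$, so $v\le e^{R\bar CT}$. For large $N$ the lower truncation is therefore inactive too.

Suppose $R<1$, and put $u=G(\rho_H)$. Now the lower truncation is inactive. Hence $C\ge\underline C$ and $C^{-R}\ge G(\rho)\ge u$. The drift for $u$ is at least $-\bar\beta u+R\underline C^{\gamma}$, so $u\ge\min(1,R\underline C^\gamma/\bar\beta)$. For large $N$ the upper truncation is inactive too.

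In both cases $C$ solves \eqref{foc} and has the stated bounds. Any admissible solution of \eqref{foc} is the fixed point for all large $N$, which proves uniqueness. In a chain model, the map preserves continuous functions of $(T-t,J_t)$. The fixed point is then of this form, and \eqref{ode} is the Kolmogorov equation for \eqref{G}.\hfill$\square$

\subsection*{B\quad Proof of Theorem \ref{cap} and Corollary \ref{ergodic}}

Let $v=G(\varrho)$ and $g_0=\bar C^{-R}$, so that $v\ge g_0$. Define
$$A_t=\int_0^t\Big(C_y-\frac{\beta_y(\varrho)}a\Big)dy,\qquad Z_t=\max_{t\le s\le T}(A_s-A_t).$$
Since $\beta_y(\varrho)/a=\theta_y+\varrho/(R-1)$, we have to bound $\max_tZ_t$. The path $Z$ is Lipschitz and $Z_T=0$. Because $\beta>0$,
\begin{equation}\label{Z}
Z_t\le Z_s+\int_t^sC_y\,dy\le Z_s+\bar C(s-t)\qquad(t\le s).
\end{equation}

\medskip\noindent\emph{Step 1: realized values are rarely much larger than expected ones.}
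We have $D_{t,s}(\varrho)=e^{a(A_s-A_t)}$, so $e^{aA_s}v_s$ is a positive supermartingale. The maximal inequality on $[t,T]$ and the bound $v\ge g_0$ give $\P(g_0e^{aZ_t}/v_t>y)\le1/y$. Therefore
$$\E\big(g_0e^{aZ_t}/v_t\big)^q\le\frac1{1-q}=R.$$
Next put $I_t=\int_t^Te^{-\bar\beta(s-t)}C_s^{-a}\,ds$. By \eqref{G} and \eqref{foc}, $C_t^{-R}\ge\E_tI_t$, so $\E[C_t^RI_t]\le1$. Consequently
$$\Xi\triangleq\int_0^T\Big[\big(g_0e^{aZ_t}/v_t\big)^q+C_t^RI_t\Big]dt$$
has mean at most $(R+1)T$. With probability at least $1-\delta$, we have $\Xi\le(R+1)T/\delta$. The rest of the argument is pathwise.

\medskip\noindent\emph{Step 2: excess consumption in the future lowers consumption now.}
Write $\ell=\ell_T$. By \eqref{Z}, $Z_t\le\bar C\ell$ for $t\ge T-\ell$. So we may assume $\ell<T$. Fix $t\le T-\ell$, and let $\mathcal P$ be the set of patient times in $[t,t+\ell]$. On $\mathcal P$ we have $C_s^{-R}=G_s(\rho_s)\ge v_s$, that is, $C_s^a\le v_s^{-q}$. On $[t,t+\ell]$ we have $Z_s\ge Z_t-\bar C\ell$. By the Cauchy--Schwarz inequality,
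$$\eta^2\le\int_{\mathcal P}C_s^{-a}\,ds\int_{\mathcal P}v_s^{-q}\,ds\le e^{\bar\beta\ell}I_t\cdot g_0^{-q}\,e^{-aq(Z_t-\bar C\ell)}\,\Xi .$$
Since $\ell\ge1$, this gives $e^{aqZ_t}\le e^{K\ell}\eta^{-2}\,\Xi\,I_t$. Multiply by $C_t^R$, integrate, and use $aq=Rq^2$. We obtain
\begin{equation}\label{key}
\int_0^{T-\ell}\big(C_te^{q^2Z_t}\big)^R\,dt\le e^{K\ell}\eta^{-2}\,\Xi^2 .
\end{equation}

\medskip\noindent\emph{Step 3: the excess cannot accumulate.}
By \eqref{Z}, $-Z'\le C$ almost everywhere. For $t\le T-\ell$, H\"older's inequality and \eqref{key} give
$$e^{q^2Z_t}\le e^{q^2Z_{T-\ell}}+q^2\int_t^{T-\ell}C_se^{q^2Z_s}\,ds\le e^{q^2\bar C\ell}+T^q\big(e^{K\ell}\eta^{-2}\,\Xi^2\big)^{1/R}.$$
Taking logarithms proves the theorem.

\medskip
For the corollary, take $\eta=1$ and any $\varrho$ with $\P(\rho_0\le\varrho)=p>0$. Let $\Phi(t)$ be the measure of the patient times in $[0,t]$. By the ergodic theorem, $\sup_{t\le T}|\Phi(t)-pt|=o(T)$ almost surely. Hence $\ell_T=o(T)$. Also $T^{-1}\int_0^T\theta\to\E\theta_0$. Apply the theorem with $\delta=T^{-2}$, and let $\varrho$ decrease to $\rho_{\min}$. The Borel--Cantelli lemma gives the almost sure statement. The bound $C\le\bar C$ turns convergence in probability into convergence in $L^1$.\hfill$\square$

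\subsection*{C\quad Proof of Theorem \ref{chain}}

Let $v_j=G_j(\rho_L)$ and $V=\max_jv_j$. It suffices to bound $V$. We have $C_j^{-a}=C_jG_j(\rho_j)\le C_jv_j$, and the coupling term in \eqref{ode} is nonpositive at a maximizing index. So, almost everywhere,
\begin{equation}\label{V}
\dot V\le\big(R\max_jC_j-\underline\beta\big)V\le R\bar CV.
\end{equation}
In particular $V\le K$ on $[0,2]$. Let $\tau\ge2$ and $s\in[0,1]$. Variation of constants in \eqref{ode}, followed by \eqref{V}, gives
$$v_L(\tau-s)\ge e^{-\bar\beta}\sum_jP_{Lj}(1)\,v_j(\tau-s-1)\ge k\,\delta_1V(\tau).$$
Since $C_L^{-a}=v_L^q$, formula \eqref{G} gives, for every $j$,
$$C_j(\tau)^{-R}\ge e^{-\bar\beta}\int_0^1P_{jL}(s)\,v_L(\tau-s)^q\,ds\ge k\,\delta_2\big(\delta_1V(\tau)\big)^q.$$
Thus $R\max_jC_j<\underline\beta$ whenever $V>K\delta_1^{-1}\delta_2^{-1/q}$. By \eqref{V}, $V$ cannot rise above this level. The last assertion holds because the expectation in it is at most $|U(X_0)|\,V(T)$.\hfill$\square$

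\subsection*{D\quad A Liouville Lemma}

In Appendices D and E the market is constant and $R>1$. We write $\beta_j=\beta(\rho_j)$ and $m_j=m(\rho_j)$, so that $\beta_j=Rm_j$ and $\beta_L=a\kappa$. After rescaling, a rare patient regime leads to the system
\begin{equation}\label{lim}
\begin{aligned}
\dot n&=-\beta_Hn+Rn^q+w, &\qquad \dot w&=-(\beta_H+\lambda)w+z^q,\\
\dot z&=-(\beta_L+\lambda)z+\lambda_Hx, &\qquad \dot x&=a(C-\kappa)x,
\end{aligned}
\end{equation}
where $C=n^{-1/R}$ and $\lambda,\lambda_H>0$. If $m_H>\kappa$, it has a unique positive rest point. With $b\triangleq R(m_H-\kappa)$, this point is given by
$$n^*=\kappa^{-R},\qquad w^*=b\,n^*,\qquad(z^*)^q=(\beta_H+\lambda)w^*,\qquad\lambda_Hx^*=(\beta_L+\lambda)z^*.$$

\begin{lemma}\label{liou}
Let $m_H>\kappa$. Consider a bounded nonnegative solution of \eqref{lim} on $\R$ with $C\le m_H$ and $\inf x>0$. Then it is the rest point.
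\end{lemma}

System \eqref{lim} is a negative feedback loop with lags. As in Wright's treatment of the delayed logistic equation \cite{Wri}, we bound the size of an oscillation by a fraction of itself.

\begin{proof}
By variation of constants, $z$ and $w$ are also bounded away from zero. Put
$$N=\log\frac n{n^*},\qquad\varphi=q\log\frac x{x^*},\qquad\Delta=\varphi-\log\frac w{w^*},\qquad\|N\|=\sup|N|.$$
Then $C\in[C_-,C_+]$, where $C_-=\kappa e^{-\|N\|/R}$ and $C_+=\min(m_H,\kappa e^{\|N\|/R})$.

\medskip\noindent\emph{Step 1: the lag $\Delta$.}
Let $h_1=\dot z/z$ and $h_2=\dot w/w$. Define
$$e_1=1+\frac{h_1}{\beta_L+\lambda}=\frac{x/x^*}{z/z^*},\qquad e_2=1+\frac{h_2}{\beta_H+\lambda}=\frac{(z/z^*)^q}{w/w^*}.$$
Then $\Delta=q\log e_1+\log e_2$, and
$$\dot h_1=(\beta_L+\lambda)e_1\big(a(C-\kappa)-h_1\big),\qquad\dot h_2=(\beta_H+\lambda)e_2\,(qh_1-h_2).$$
The functions $h_i$ are bounded, and the $e_i$ are bounded away from zero. So $h_1$ is a weighted average of past values of $a(C-\kappa)$, and $h_2$ is a weighted average of past values of $qh_1$. As $\beta_L+\lambda\ge a\kappa$, we get $e_1\in[C_-/\kappa,C_+/\kappa]$. As $\beta_H+\lambda\ge Rm_H\ge RC_+\ge R\kappa$, we get
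$$\Big(\frac{C_-}\kappa\Big)^{q^2}\le1+q^2\Big(\frac{C_-}\kappa-1\Big)\le e_2\le1+q^2\Big(1-\frac\kappa{C_+}\Big)\le\Big(\frac{C_+}\kappa\Big)^{q^2}.$$
Since $1/R=1-q$, it follows that
$$|\Delta|\le(q+q^2)\,\|N\|/R=q(1-q^2)\,\|N\|\triangleq B.$$

\medskip\noindent\emph{Step 2: a planar system.}
Put $\psi=\varphi-N$. Then $w/n=be^{\psi-\Delta}$, and \eqref{lim} gives
$$\dot\varphi=q^2R(C-\kappa),\qquad\dot\psi=-(1-q^2)R(C-\kappa)-b\,(e^{\psi-\Delta}-1).$$
The sign of $C-\kappa$ is that of $-N$. Consider $F=\max(\varphi,\psi)$ at a time when $F>B$. There are three cases.
\begin{itemize}
\item If $N>0$, then $F=\varphi$ and $\dot\varphi<0$.
\item If $N<0$, then $F=\psi$ and $\dot\psi<0$.
\item If $N=0$, then $\varphi=\psi$, $\dot\varphi=0$ and $\dot\psi<0$.
\end{itemize}
So $F$ is nonincreasing wherever it exceeds $B$.

Suppose that $\sup F>B$. Passing to a limit of translates, which preserves the equations and the bound $|\Delta|\le B$, we may assume that the supremum is attained at time $0$. Then $F$ is constant on some interval $[-h,0]$. The first two cases force $N=0$ on $(-h,0)$. Hence $F=\psi$ there, which contradicts the third case. Thus $\max(\varphi,\psi)\le B$. The same argument with all signs reversed gives $\min(\varphi,\psi)\ge-B$.

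\medskip\noindent\emph{Step 3: conclusion.}
Since $N=\varphi-\psi$,
$$\|N\|\le2B=2q(1-q^2)\,\|N\|\le\frac4{3\sqrt3}\,\|N\| .$$
As $4<3\sqrt3$, we have $\|N\|=0$. Then $B=0$, so $\varphi=\Delta=0$ and $e_1=1$. The solution is the rest point.
\end{proof}

\subsection*{E\quad Proof of Theorem \ref{rare}}

We treat at the same time a three-state chain that is needed in Appendix F. Its regimes are $L,H,M$, and its only jump rates are
$$\lambda_{LH}=\lambda_H,\qquad\lambda_{LM}=\lambda_M,\qquad\lambda_{HL}=\epsilon,\qquad\lambda_{ML}=\alpha\epsilon,$$
with $\lambda_H+\lambda_M=\lambda$. All parameters other than $\epsilon$ are fixed. There are three cases.
\begin{itemize}
\item[(o)] The regime $M$ is absent and $\lambda_H=\lambda$. This is the setting of Theorem \ref{rare}.
\item[(a)] $\lambda_H,\lambda_M,\alpha>0$, $\rho_M>\rho_L$ and $m_M<\kappa<m_H$.
\item[(b)] $\lambda_H,\lambda_M>0$, $\alpha>1$, $\rho_M=\rho_H$ and $\kappa<m_H$.
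\end{itemize}

\begin{lemma}\label{three}
In cases (a) and (b), $\lim_{\epsilon\downarrow0}\limsup_{\tau\to\infty}|C_M(\tau)-y|=0$, where $y\in(0,m_M)$ is the unique solution of
\begin{equation}\label{y}
(m_M-y)\,y^{-R}=\alpha\,\frac{\beta_H+\lambda}{\beta_M+\lambda}\,(m_H-\kappa)\,\kappa^{-R}.
\end{equation}
\end{lemma}

We prove Theorem \ref{rare} and Lemma \ref{three} together. Constants do not depend on $\epsilon$ or $\tau$, and $o(1)$ denotes a term that tends to zero with $\epsilon$, uniformly in $\tau$.

\medskip\noindent\emph{Step 1: rescaling.}
Let $v_j=G_j(\rho_L)$ and $u_j=G_j(\rho_H)$. Define
$$n=u_H,\qquad w=\epsilon u_L,\qquad z=\epsilon^{1/q}v_L,\qquad x=\epsilon^{1/q}v_H,\qquad x_M=\epsilon^{1/q}v_M,\qquad n_M=G_M(\rho_M).$$
Terms involving $M$ are omitted in case (o).

In Theorem \ref{chain} we have $\delta_1\ge k$ and $\delta_2\ge k\epsilon$. Hence $z,x,x_M\le K$, and $C_j^{-a}\le v_j^q\le K/\epsilon$. Lemma \ref{exist}(i) gives $aC_j-\beta_H\le-m_H+\omega(\tau)$. Applying \eqref{ode} at an index that maximizes $u_j$, we find $u_j\le K/\epsilon$, so $w\le K$. Now \eqref{ode} reads
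\begin{align*}
\dot n&=-\beta_Hn+Rn^q+w-\epsilon n,\\
\dot w&=-(\beta_H+\lambda)w+z^q+aC_Lw+\epsilon\lambda_Hn+\epsilon\lambda_Mu_M,\\
\dot z&=-(\beta_L+\lambda)z+\lambda_Hx+\lambda_Mx_M+R\epsilon^{1/a}z^q,\\
\dot x&=a(C_H-\kappa)x+\epsilon(z-x)+\epsilon^{1/q}C_H^{-a},\\
\dot x_M&=a(C_M-\kappa)x_M+\alpha\epsilon(z-x_M)+\epsilon^{1/q}C_M^{-a},\\
\dot n_M&=-\beta_Mn_M+Rn_M^q+\alpha\epsilon\,\big(G_L(\rho_M)-n_M\big).
\end{align*}
The first equation shows that $n\le K$. Also $C_Lw\le\epsilon u_L^q=\epsilon^{1/R}w^q=o(1)$, and $\epsilon^{1/q}C_j^{-a}\le K\epsilon^{1/a}=o(1)$.

In case (a), we have
$$\dot x_M\le(-k+\omega(\tau))x_M+o(1),\qquad \epsilon\dot u_M\le(-m_H+\omega(\tau))\,\epsilon u_M+x_M^q+\alpha\epsilon w.$$
So $x_M$ and $\epsilon u_M$ are at most $\omega(\tau)+o(1)$. In case (b), $\epsilon G_L(\rho_M)=w$, and the last equation gives $u_M=n_M\le K$.

Take any sequences $\epsilon_i\to0$ and $\tau_i\to\infty$. By the Arzel\`a--Ascoli theorem, the translates by $\tau_i$ of $(n,w,z,x,x_M)$, and of $n_M$ in case (b), converge locally uniformly along a subsequence. We call the result a \emph{limit solution}. It is bounded on $\R$, and $C_H\le m_H$. In cases (o) and (a) it solves \eqref{lim} with $C=C_H$. In case (b) the term $\lambda_Mx_M$ is added to the equation for $z$, and
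$$\dot x_M=a(C_M-\kappa)x_M,\qquad\dot n_M=-\beta_Hn_M+Rn_M^q+\alpha w,\qquad C_M\le m_H.$$

Put $Y=x$ in cases (o) and (a), and $Y=x+x_M$ in case (b). Suppose that $Y$ vanishes at some time in a limit solution. Then it vanishes identically, and so do $z$ and $w$. The bounded function $f=1/C_H$ then solves $\dot f=1-m_Hf$ on $\R$. Hence
\begin{equation}\label{zero}
Y(0)=0\quad\Longrightarrow\quad C_H\equiv m_H,\ \text{ and also }C_M\equiv m_H\text{ in case (b)}.
\end{equation}

\medskip\noindent\emph{Step 2: case (o) with $m_H\le\kappa$.}
In a limit solution $x$ is nonincreasing. If $x(0)>0$, then $x$, $z$ and $w$ are bounded away from zero on $(-\infty,0]$. The function $e=n-m_H^{-R}\ge0$ satisfies $\dot e\ge-\beta_He+w$, so it too is bounded away from zero there. Thus $C_H$ stays below $\kappa$ by a fixed margin on $(-\infty,0]$. This makes $x$ unbounded, a contradiction. So $x(0)=0$, and \eqref{zero} proves the theorem in this case. From now on $m_H>\kappa$, and we put $d=a(m_H-\kappa)>0$.

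\medskip\noindent\emph{Step 3: $Y$ does not stay small.}
This is a persistence argument of a standard kind, see \cite{HalWal}. Before passing to the limit, we have the exact inequalities
$$\dot x\ge\big(a(C_H-\kappa)-\epsilon\big)x,\qquad\dot x_M\ge\big(a(C_M-\kappa)-\alpha\epsilon\big)x_M.$$
Fix $\zeta\in(0,d)$. By \eqref{zero} and compactness, there is $\delta>0$ such that
\begin{equation}\label{pers}
\epsilon<\delta,\quad\tau\ge1/\delta,\quad Y(\tau)\le\delta\qquad\Longrightarrow\qquad\dot Y(\tau)\ge(d-\zeta)Y(\tau).
\end{equation}
Lemma \ref{exist}(i) gives $Y\ge k\epsilon^{1/q}$. Hence
\begin{equation}\label{time}
Y(\tau)\ge\delta\qquad\text{for all}\qquad\tau\ge K_\zeta+\frac{\log(1/\epsilon)}{q(d-\zeta)}.
\end{equation}

\medskip\noindent\emph{Step 4: end of the proof of Theorem \ref{rare}.}
Note that $\tau_\epsilon=\log(1/\epsilon)/(qd)$. Given $s>1$, choose $\zeta$ with $d/(d-\zeta)<s$. By \eqref{time}, every limit solution with $\tau_i\ge s\tau_{\epsilon_i}$ has $x\ge\delta$ on $\R$. By Lemma \ref{liou} it is the rest point. Since $C_L=\epsilon^{1/a}z^{-1/R}$, this proves (ii), and with it the first assertion of the theorem.

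For (i), let $V=\max(v_H,v_L)$. We have $aC_H-\beta_L\le d+\omega(\tau)$, $C_H^{-a}=n^q\le K$ and $RC_L-\beta_L\le\omega(\tau)$. So \eqref{ode} gives $\dot V\le(d+\omega(\tau))V+K$, and $V\le Ke^{d\tau}$. For $s<1$ it follows that $x(s\tau_\epsilon)\le K\epsilon^{(1-s)/q}\to0$. Now \eqref{zero} gives (i).

\medskip\noindent\emph{Step 5: the regime $M$ does not affect the limit.}
Say that a property holds \emph{eventually} if it holds for all small $\epsilon$ and all $\tau\ge\tau^*(\epsilon)$. Call a limit solution \emph{late} if $\tau_i-\tau^*(\epsilon_i)\to\infty$. We will enlarge $\tau^*$ finitely many times. By \eqref{time}, $Y\ge\delta$ eventually.

In case (b), late limit solutions therefore have $w\ge k$ on $\R$. Their difference $e=n_M-n$ solves
$$\dot e=-c(\tau)e+(\alpha-1)w,\qquad m_H\le c(\tau)\le\beta_H,$$
because the derivative of $Rn^q$ is $an^{-1/R}\in(0,am_H]$. Hence $e\ge k$ on $\R$. By compactness, $C_H-C_M\ge k$ eventually. The ratio $\phi=x_M/x$ satisfies $1/x\le(1+\phi)/\delta$. So, eventually,
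$$\dot\phi\le-(ak-\epsilon)\phi+o(1)(1+\phi).$$
Thus $\limsup_{\tau\to\infty}\phi$ tends to zero with $\epsilon$.

In both cases (a) and (b), late limit solutions now have $x_M=0$ and $x\ge\delta$. By Lemma \ref{liou}, they have $C_H\equiv\kappa$ and $z\equiv z^*$.

\medskip\noindent\emph{Step 6: consumption in the regime $M$.}
Put $w_M=\epsilon G_L(\rho_M)$. In case (b), $w_M=w$.

In case (a), $aC_j-\beta_M\le-k$ eventually for all three regimes. For $j=H$ this holds because $C_H$ is close to $\kappa$ and $\beta_M>a\kappa$. For $j=L,M$ it follows from Lemma \ref{exist}(i). As in Step 1, we get $\max_jG_j(\rho_M)\le K/\epsilon$ eventually, so $w_M\le K$. The equations for $G_H(\rho_M)$ and $n_M$ then show that both are eventually at most $K$.

In either case, late limits of $(w_M,n_M)$ are bounded solutions on $\R$ of
$$\dot w_M=-(\beta_M+\lambda)w_M+(z^*)^q,\qquad\dot n_M=-\beta_Mn_M+Rn_M^q+\alpha w_M,\qquad n_M\ge m_M^{-R}.$$
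So $w_M\equiv(z^*)^q/(\beta_M+\lambda)$. The right side of the second equation has derivative at most $-m_M$ in $n_M$. Its only bounded solution is therefore its rest point. Writing this point as $y^{-R}$ gives \eqref{y}.\hfill$\square$

\subsection*{F\quad Proof of Theorem \ref{robust}}

\noindent\emph{Part (ii).}
Every limit rate is at most $m(\hat\rho)$ by Lemma \ref{exist}(i), and at most $\kappa$ by Corollary \ref{ergodic}.

For the converse, use the chain of Appendix E with $\lambda=1$, started from its stationary law. This law gives $(L,H,M)$ weights proportional to $(\epsilon,\lambda_H,\lambda_M/\alpha)$. The solution $y$ of \eqref{y} does not depend on $\lambda_H$. Let $\epsilon\to0$ and then $\lambda_H\to0$, so that the weight of $M$ tends to one. Lemma \ref{three} and the bound $C\le\bar C$ show that $y$ is a limit rate at $\rho_M$. The left side of \eqref{y} decreases from $\infty$ to $0$ on $(0,m_M)$.

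If $m(\hat\rho)>\kappa$, use case (b) and give both $H$ and $M$ the discount rate $\hat\rho$. As $\alpha$ ranges over $(1,\infty)$, $y$ ranges over $(0,\kappa)$.

If $m(\hat\rho)\le\kappa$, use case (a). As $\alpha$ ranges over $(0,\infty)$, $y$ ranges over $(0,m_M)$. Since $m(\rho_L)=q\kappa<\kappa$, the rate $\rho_M$ can be taken arbitrarily close to $\hat\rho$.

By a diagonal argument, the set of pairs $(\hat\rho,y)$ obtained from three-state chains is closed. This completes part (ii).

\medskip\noindent\emph{Part (i).}
Consider a stationary discount rate, and let $T\ge1$. Fix $\eta>0$, and call $t$ \emph{good} if $|\rho_t-\hat\rho|\le\eta$ and \emph{bad} otherwise. Let $p$ be the probability that a given time is bad, so that $p\le\E|\rho_0-\hat\rho|/\eta$. Put $n_t=C_t^{-R}$ and $\omega_t=\omega(T-t)$. In this part the constants do not depend on $\eta$ or on the discount rate process. Taking expectations in \eqref{bsde} gives
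\begin{equation}\label{mean}
\E\int_0^T\Gamma_t(\varrho)\,dt=\E G_0(\varrho)-1,\qquad\Gamma_t(\varrho)\triangleq(aC_t-\beta(\varrho))G_t(\varrho)+C_t^{-a}.
\end{equation}
If $G_t(\varrho)$ is replaced by $n_t$, then $\Gamma_t(\varrho)$ becomes $R(C_t-m(\varrho))n_t$.

\medskip
Suppose $R<1$, and take $\varrho=\min(\hat\rho+\eta,\rho_H)$. At good times $G_t(\varrho)\le n_t$, and its coefficient in $\Gamma_t$ is negative. So $\Gamma_t(\varrho)\ge R(C_t-m(\varrho))n_t$ at good times. All quantities are bounded by Lemma \ref{exist}(ii), and \eqref{mean} gives
$$\E\int_{\rm good}(C_t-m(\varrho))\,n_t\,dt\le K(1+pT).$$
At good times we also have $C_t-m(\varrho)\ge-2\eta/R-\omega_t$. Since $k\le n\le K$, we conclude that
\begin{equation}\label{good1}
\E\int_{\rm good}|C_t-m(\varrho)|\,dt\le K(1+\eta T+pT).
\end{equation}

\medskip
Suppose $R>1$ and $m(\rho_H)\le\kappa$. By Lemma \ref{exist}(i),
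\begin{equation}\label{sub}
aC_t-\beta(\varrho)\le\omega_t\qquad\text{for all }t\text{ and }\varrho.
\end{equation}
Let $v=G(\rho_L)\ge n$ and $\phi(t)=\|\sup_{s\ge t}v_s\|_\infty$. By \eqref{sub}, $D_{t,s}(\rho_L)\le K$. So \eqref{G} gives $\phi(t)\le K(1+(T-t)\phi(t)^q)$, and hence $\phi(t)\le K(1+T-t)^R$. It follows that $\int_0^T\omega_tv_t\,dt\le K$.

Apply \eqref{mean} with $\varrho=\rho_L$. This gives
$$\E\int_0^T\big(\beta(\rho_L)-aC_t\big)v_t\,dt\le1+\E\int_0^Tn_t^q\,dt.$$
The integrand on the left is always at least $-\omega_tv_t$. It is at least $\beta(\rho_L)n_t/2$ when $C_t\le\kappa/2$, while $n_t\le K$ when $C_t>\kappa/2$. Therefore $\E\int_0^Tn\le K(T+\E\int_0^Tn^q)$. Since $q<1$, this yields $\E\int_0^Tn\le KT$. By H\"older's inequality,
$$\E\int_{\rm bad}n_t^q\,dt\le Kp^{1/R}\,T.$$

Now take $\varrho=\max(\hat\rho-\eta,\rho_L)$. At good times $n_t\le G_t(\varrho)\le v_t$, so \eqref{sub} gives $\Gamma_t(\varrho)\le R(C_t-m(\varrho))n_t+\omega_tv_t$. At bad times $\Gamma_t(\varrho)\le\omega_tv_t+n_t^q$. The right side of \eqref{mean} is at least $-1$, so
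$$\E\int_{\rm good}(m(\varrho)-C_t)\,n_t\,dt\le K(1+p^{1/R}T).$$
At good times $C_t-m(\varrho)\le2\eta/R+\omega_t$. Moreover $n_t\le K$ whenever $C_t>m(\varrho)$, and $n\ge k$ always. Hence
\begin{equation}\label{good2}
\E\int_{\rm good}|C_t-m(\varrho)|\,dt\le K(1+\eta T+p^{1/R}T).
\end{equation}

In both cases $C$ is bounded and $|m(\varrho)-m(\hat\rho)|\le\eta/R$. In \eqref{good1} or \eqref{good2}, divide by $T$ and let $T\to\infty$. Then let $\E|\rho_0-\hat\rho|\to0$, and finally $\eta\to0$. This shows that every sequence of discount rates as in the definition has $y_i\to m(\hat\rho)$. Such sequences exist, for example two-state chains with a rare regime $L$.\hfill$\square$

\subsection*{G\quad Proof of Theorem \ref{order}}

Assume (ii), and write $\lambda_{jl}=\nu_l$ for $j\ne l$ and $\nu=\sum_l\nu_l$. By \eqref{ode}, $C_j^{-R}$ solves the scalar equation
$$\dot n=-(\beta(\varrho)+\nu)\,n+Rn^q+\sum_l\nu_lG_l(\varrho),\qquad n(0)=1,$$
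with $\varrho=\rho_j$. The regime enters only through $\varrho$, and the right side is strictly decreasing in $\varrho$. The comparison principle for scalar equations gives (i).

Conversely, suppose that $\lambda_{il}\ne\lambda_{jl}$ for distinct $i,j,l$. Give $l$ the rate $\rho_H$, and give all other regimes a common rate $\varrho\in(\rho_L,\rho_H)$. Solutions of \eqref{ode} depend continuously on the discount rates. If (i) held, perturbing $\rho_i$ in both directions would give $C_i\equiv C_j$.

Let $F=f_{\beta(\varrho)}^R$ be as in Appendix A. For each regime $h$ put $e_h=G_h(\varrho)-F$. Then $e(0)=0$ and
$$\dot e_h=(aC_h-\beta(\varrho))e_h+(\Lambda e)_h+Q_h,\qquad Q_h=aC_hF+C_h^{-a}-RF^q.$$
As a function of $C_h$, the term $Q_h$ has a zero of order exactly two at $F^{-1/R}$. For $h\ne l$ we have $C_h^{-R}-F=e_h$, so $Q_h=O(e_h^2)$. For $h=l$ we have $C_l^{-R}-F=-(\rho_H-\varrho)\tau+O(\tau^2)$, so $Q_l=c\tau^2+O(\tau^3)$ with $c\ne0$. It follows that $e_l=c\tau^3/3+O(\tau^4)$, and then that
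$$C_h^{-R}-F=e_h=\lambda_{hl}\,\frac{c\,\tau^4}{12}+O(\tau^5)\qquad(h\ne l).$$
Hence $C_i\ne C_j$ for small $\tau>0$, and (i) fails.\hfill$\square$

\end{document}
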